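\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SD}{\operatorname{SD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp threshold for the loss of weak noise components in local
Wasserstein reconstruction of random field models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia and Shen argued that heterogeneous noise eases the curse of
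dimensionality when a random field model is trained with the local squared
Wasserstein-2 loss. We determine how much of such noise the loss can
recover. For Gaussian, uniform, and similar noise with $k$ samples per
neighborhood, every minimizer of the expected loss over all probability
measures has exactly zero variance in each coordinate whose noise level is
below a threshold. For every profile of noise levels that decays at most
exponentially, the threshold is the reverse water-filling level at rate
$\log k$, up to constants independent of $k$ and of the dimension $d$. For
levels proportional to $e^{-c_0j}$, the number of surviving coordinates is
$\min\{d,\sqrt{2\log k/c_0}\}+O(1)$. Hence $\exp(c_0j^2/2+O(j))$ samples per
neighborhood are necessary and sufficient for any noise to appear in the
$j$th coordinate. For bounded noise, the same conclusions hold asymptotically
for models trained on scattered data when the total sample size grows and
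the mean neighborhood size stays fixed.
\end{abstract}

\section{Introduction}

A surrogate model for uncertainty quantification has to report the spread of
each output as well as its mean. The outputs of one system often fluctuate
on very different scales, and a weakly fluctuating output may be the one on
which a decision depends. It is therefore useful to know which components of
the noise a training method is able to reproduce.

The local squared Wasserstein-2 ($W_2$) method of Xia and Shen
\cite{XS24,XS25} fits a random field model and its surrogate,
\begin{equation}
 y_x=f(x;\omega),\qquad \hat y_x=\hat f(x;\hat\omega),\qquad
 x\in D\subset\R^n,\quad y_x,\hat y_x\in\R^d,
\end{equation}
where $\hat f$ is a stochastic neural network (SNN). The observed outputs
whose inputs lie within distance $\delta$ of $x$ are matched optimally with
equally many independent outputs of the SNN, and the matching cost is
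minimized. The generalization bound in \cite{XS25} is governed by the mean
squared $W_2$ error of an empirical measure on $k$ points, where $k$ is the
size of a neighborhood. When the noise level of the $j$th coordinate decays
like $e^{-c_0j}$, they give for this error the rate
\begin{equation}
 k^{-1/2}+\exp\big(-2\sqrt{2c_0\log k}\big),
 \label{source_rate}
\end{equation}
with $d$ entering only through the constant. Related rates for empirical
measures are in \cite{FG,Lei}, minimax rates for conditional generative
learning are in \cite{PMK}, and a Sinkhorn version of the method is in
\cite{XS26}.

Such bounds do not describe the model that the loss selects. It is known that
an expected sample Wasserstein loss can have the wrong minimizer. Bellemare
et al.\ \cite{Bel} gave a Bernoulli example, Kwon et al.\ \cite{Kwon} treated
batches of size one, and Stanczuk et al.\ \cite{Sta} showed that a point mass
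can beat the target in high dimension. Minibatch losses and plans are studied
further in \cite{Fat,BDN}. The closest result that we know is due to
Reshetova et al.\ \cite{Res}. For a Gaussian target and a linear generator,
they showed that entropic regularization soft-thresholds the principal
components, at a level set by the regularization parameter.

We show that the unregularized local loss has a threshold of its own, set by
the size of a neighborhood, even when the model is unrestricted. There are
two main results.
\begin{itemize}
\item[\textbf{1.}] We bound from both sides the noise level below which
every minimizer of the expected loss is deterministic. The bounds hold for
all $d$, all $k$, and all profiles of noise levels. For the profile of
\cite{XS25}, they give the number of surviving coordinates up to an additive
constant. We also prove a lower bound on the excess loss of any model that
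puts variance in the remaining coordinates.
\item[\textbf{2.}] We transfer this to the training objective of \cite{XS25}
on scattered data. However large the data set is, the trained model has
squared $W_2$ error at least of the order of the second term of
Eq.~\eqref{source_rate} when $d$ is large. Its average relative error in the
standard deviation (SD) is at least $1-O(\sqrt{\log k}/d)$.
\end{itemize}

Section~\ref{sec:main} states the results, Section~\ref{sec:examples} works
out three examples, and Section~\ref{sec:summary} lists what remains open.
The proofs are in Appendices~\ref{app:ties}--\ref{app:trained}.

\section{Lower bounds on reconstructing random field models with
heterogeneous noise}
\label{sec:main}

We begin with a single neighborhood. Its size is allowed to be random, as it
is for scattered inputs. We write $\|\cdot\|$ for the Euclidean norm and
$z^{(j)}$ for the $j$th coordinate of $z\in\R^d$.

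\begin{definition}
Let $\mu,\hat\mu$ be probability measures on $\R^d$ with finite second
moments. Let $\mu_k,\hat\mu_k$ be the empirical measures of two independent
i.i.d.\ samples of size $k$ from them. For an independent random integer
$K\ge2$, the \textbf{expected loss} is
\begin{equation}
 F(\hat\mu)\coloneqq\E\big[W_2^2(\mu_K,\hat\mu_K)\big].
\end{equation}
We assume $\E K^3<\infty$ and fix integers $k_-,k_+\ge2$ such that
\begin{equation}
 \PP(K\ge k_-)\ge\tfrac12,\qquad \E[K^3;K>k_+]\le1.
 \label{kpm}
\end{equation}
If $K\equiv k$, we take $k_-=k_+=k$.
\end{definition}

\begin{assumption}
\label{ass}
The measure $\mu$ is the law of $(\sigma_1\xi_1,\dots,\sigma_d\xi_d)$, where
$d\ge2$ and $\sigma_1\ge\dots\ge\sigma_d>0$. The $\xi_j$ are independent,
with mean $0$, variance $1$, and log-concave densities $p_j$. For some
$\kappa\ge1$,
\begin{equation}
 \int_t^\infty s\,p_j(s)\,\dd s\le\kappa\,p_j(t)\qquad\text{for all }t,j.
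 \label{stein}
\end{equation}
\end{assumption}

Every nondegenerate centered Gaussian satisfies this in its principal axes,
with $\kappa=1$. Uniform noise, which is bounded, satisfies it with
$\kappa=3/2$. The noise levels in \cite{XS25} are $L^6$ norms, which for
log-concave variables are comparable to the SDs used here. Define
\begin{equation}
 \theta_m(k)\coloneqq\Big(\frac{\sigma_1\cdots\sigma_m}{k}\Big)^{\frac1m},
 \qquad
 \tilde\theta_m(k)\coloneqq
 \Big(\frac{\sigma_2\cdots\sigma_m}{k\log^3(ek)}\Big)^{\frac1{m-1}},
\end{equation}
and put $\theta\coloneqq\max_{1\le m\le d}\theta_m$ and
$\tilde\theta\coloneqq\max_{2\le m\le d}\tilde\theta_m$. The number
$\theta(k)$ solves $\sum_j\log_+(\sigma_j/\theta)=\log k$. It is thus the
reverse water-filling level of rate-distortion theory at rate $\log k$
\cite[Chapter 10]{CT}.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, there are constants $c,C>0$ depending only on
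$\kappa$ such that the following holds with
$\tau\coloneqq c\,\tilde\theta(k_+)$. The loss $F$ attains its minimum. If
the law of $Z$ is any minimizer, then $\E Z=0$ and:
\begin{enumerate}
\item[(i)] $Z^{(j)}=0$ almost surely whenever $\sigma_j\le\tau$.
\item[(ii)] $\Var Z^{(j)}>0$ whenever $\sigma_j>C\theta(k_-)$.
\item[(iii)] If $1\le m<d$ and $Z^{(j)}=0$ almost surely for all $j>m$, then
$\sigma_{m+1}\le C\theta_m(k_-)$.
\item[(iv)] At least two coordinates of $Z$ have positive variance.
\end{enumerate}
Moreover, every $\hat\mu$ with finite second moment satisfies
\begin{equation}
 F(\hat\mu)-\min F\ \ge\ \sum_{j=1}^d
 \Big(1-\frac{\sigma_j^2}{\tau^2}\Big)_+\int (z^{(j)})^2\,\hat\mu(\dd z).
 \label{excess}
\end{equation}
\end{theorem}

Eq.~\eqref{excess} applies to the output law of any SNN. Variance placed in a
coordinate with $\sigma_j\ll\tau$ is charged almost in full as excess loss,
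even when it is the correct variance. Part (iv) shows that $\tilde\theta$
cannot be replaced by $\theta$ for all profiles, since (i) would then fail
when $\sigma_2\ll\sigma_1/k$.

The proof studies the density $\lambda$ of ties between the best and the
second-best data partner of a model sample. Optimality bounds $\lambda$ times
the squared separation of the two tied partners. We show that tied partners
are usually separated by an amount of order at least $\tilde\theta$ per
leading coordinate, whatever the model samples are. This gives a bound of
order $\tilde\theta^{-2}$ on the mean of $\lambda$. An integration by parts
then shows that a coordinate vanishes when $\sigma_j^2$ times this bound is
small. Using second-order conditions to constrain the dimension of a
minimizer is an idea from the theory of interaction energies \cite{BCLR},
where anisotropy is also known to cause a loss of dimension \cite{MRS}.

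The two thresholds agree unless the profile decays faster than
exponentially. Put
\begin{equation}
 r(k)\coloneqq\sqrt{2\log k/c_0}.
\end{equation}

\begin{corollary}
\label{cor}
Let Assumption~\ref{ass} hold and let $c_0>0$. There are $c',C'>0$ depending
only on $\kappa$ and $c_0$ such that every minimizer has these properties.
\begin{enumerate}
\item[(a)] Suppose $\sigma_j\ge\sigma_1e^{-c_0(j-1)}$ for all $j$. Then
$Z^{(j)}=0$ if $\sigma_j\le c'\theta(k_+)$, and $\Var Z^{(j)}>0$ if
$\sigma_j\ge C'\theta(k_-)$.
\item[(b)] Suppose $\sigma_j=\sigma_1e^{-c_0(j-1)}$ for all $j$. If
$j\ge r(k_+)+C'$, then $\sigma_j<\tau$, so $Z^{(j)}=0$. If
$j\le r(k_-)-C'$, then $\sigma_j>C\theta(k_-)$, so $\Var Z^{(j)}>0$.
\end{enumerate}
\end{corollary}

For $K\equiv k$ in case (b), the number of coordinates with positive variance
is therefore
\begin{equation}
 \min\big\{d,\sqrt{2\log k/c_0}\big\}+O(1).
 \label{rank}
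\end{equation}
Equivalently, the $j$th coordinate first acquires noise at
$k=\exp(c_0j^2/2+O(j))$. Although the rate in Eq.~\eqref{source_rate} does not
involve $d$, a minimizer that is random in all $d$ outputs requires
neighborhoods whose size is exponential in $d^2$.

We now turn to the training objective itself. Let $x_1,\dots,x_N$ be i.i.d.\
uniform on $D=[0,1]^n$, and let $y_i=f_0(x_i)+Y_i$. Here $f_0$ is
$L$-Lipschitz, the $Y_i\sim\mu$ are i.i.d.\ and independent of the inputs,
and $\|f_0(x)+Y_i\|\le M_0$ almost surely for all $x$. Let $\mathcal M$ be
the class of all models $(\hat\mu_x)_{x\in D}$ that are supported in
$\{\|y\|\le M_0\}$ and are $L$-Lipschitz in $x$ for $W_2$. These are the
boundedness and Lipschitz hypotheses of the generalization bound in
\cite{XS25}.

Let $N(x,\delta)$ count the inputs within distance $\delta$ of $x$. Let
$\mu^{\rm e}_{x,\delta}$ and $\hat\mu^{\rm e}_{x,\delta}$ be the empirical
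measures of the corresponding $y_i$ and of independent draws
$\hat y_i\sim\hat\mu_{x_i}$. Fix $N_0\ge2$ and put
$X_0\coloneqq\{x_i:N(x_i,\delta)\ge N_0\}$. The algorithm of \cite{XS25}
repeatedly redraws the $\hat y_i$ and a minibatch from $X_0$. It is thus a
stochastic gradient method for
\begin{equation}
 \mathcal L_N(\hat\mu)\coloneqq\frac1{|X_0|}\sum_{x\in X_0}
 \E\big[W_2^2(\mu^{\rm e}_{x,\delta},\hat\mu^{\rm e}_{x,\delta})
 \,\big|\,\text{data}\big],
\end{equation}
which we set to $0$ if $X_0$ is empty.

\begin{theorem}
\label{thm:trained}
Let Assumption~\ref{ass} hold. Let $N\to\infty$ and $\delta\to0$ so that $N$
times the volume of a $\delta$-ball tends to $\gamma\in(0,\infty)$. Let $K$
have the law of $1+\mathrm{Poisson}(\gamma)$ conditioned to be at least
$N_0$. Then Eq.~\eqref{kpm} holds with $k_-$ and $k_+$ within universal
factors of $\bar k\coloneqq\gamma+N_0$. Let $\hat\mu^N\in\mathcal M$ be
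data-dependent models with
$\mathcal L_N(\hat\mu^N)\le\inf_{\mathcal M}\mathcal L_N+\varepsilon_N$, and
let $\hat\sigma_j(x)$ be the SD of the $j$th coordinate under $\hat\mu^N_x$.
Then
\begin{equation}
 \sum_{j=1}^d\Big(1-\frac{\sigma_j^2}{\tau^2}\Big)_+
 \int_D\hat\sigma_j(x)^2\,\dd x\le\varepsilon_N+o_{\PP}(1).
 \label{trained}
\end{equation}
If $\varepsilon_N\to0$ and $\sigma_j>C\theta(k_-)$, then
$\int_D\hat\sigma_j^2\,\dd x$ exceeds a fixed positive number with
probability tending to one.
\end{theorem}

To compare with \cite{XS25}, take the profile of Corollary~\ref{cor}(b) and
$\varepsilon_N\to0$. Since $r(k_\pm)=r(\bar k)+O(1)$, the SDs of all
coordinates beyond $r(\bar k)+O(1)$ tend to zero in $L^2(D)$, in probability.
The population version of the SD error reported in \cite{XS25} therefore
satisfies
\begin{equation}
 \frac1d\sum_{j=1}^d\int_D\frac{|\hat\sigma_j(x)-\sigma_j|}{\sigma_j}\,\dd x
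 \ \ge\ 1-\frac{r(\bar k)+O(1)}{d}-o_{\PP}(1).
\end{equation}
Let $\mu_x$ be the law of $f_0(x)+Y_1$. We have
$W_2(\mu_x,\hat\mu^N_x)\ge|\sigma_j-\hat\sigma_j(x)|$ for every $j$. Applying
this to the first of those coordinates gives, when $d\ge r(\bar k)+O(1)$,
\begin{equation}
 \int_DW_2^2(\mu_x,\hat\mu^N_x)\,\dd x\ \ge\
 c''\sigma_1^2\exp\Big(-2\sqrt{2c_0\log\bar k}\Big)-o_{\PP}(1),
\end{equation}
with $c''>0$ depending only on $\kappa$ and $c_0$. So no bound for the trained
model that is uniform in $d$ can improve the exponent in
Eq.~\eqref{source_rate}, including its constant $2\sqrt{2c_0}$. The
limitation comes from the loss, since regressing on $x$ and taking residuals
estimates every $\sigma_j$ consistently from the same data.

\section{Examples}
\label{sec:examples}

The examples are analytic. In each, $K\equiv k$ and $\mu$ is Gaussian with
covariance $\Sigma=\operatorname{diag}(\sigma_j^2)$.

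\begin{example}
For $k=2$ the constants can be made explicit. Let the law of $Z$ be a
minimizer, let $V=\Sigma^{1/2}Z$, and let $V'$ be an independent copy. The
expected optimal matching score of $z_1,z_2$ is
$\|\Sigma^{1/2}(z_1-z_2)\|/\sqrt\pi$. By Lemma~\ref{lem:opt}, $V$ has no
atoms and each point $v$ of its support minimizes
\[
 v\mapsto\sum_j(v^{(j)})^2/\sigma_j^2-\tfrac2{\sqrt\pi}\E\|v-V'\|.
\]
The second derivatives of the norm at $u\ne0$ along the first two axes sum to
at least $1/\|u\|$. Second differences and Fatou's lemma thus give
$\pi^{-1/2}\E\|v-V'\|^{-1}\le\sigma_1^{-2}+\sigma_2^{-2}$. Multiplying the
$j$th first-order condition by $v^{(j)}$ and integrating gives
\[
 \frac{\E(V^{(j)})^2}{\sigma_j^2}
 =\frac1{2\sqrt\pi}\E\frac{(V^{(j)}-V'^{(j)})^2}{\|V-V'\|}
 \le2(\sigma_1^{-2}+\sigma_2^{-2})\,\E(V^{(j)})^2.
\]
For the levels $\sigma_j=0.1e^{-j}$ used in the experiments of \cite{XS25},
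we have $e^6>2(e^2+e^4)$, so all coordinates with $j\ge3$ vanish. By
Theorem~\ref{thm:main}(iv), every minimizer has exactly two random
coordinates, for every $d\ge2$.
\end{example}

\begin{example}
Consider noise close to a subspace: $\sigma_1=\dots=\sigma_m=1$ and
$\sigma_{m+1}=\dots=\sigma_d=\epsilon\le1$, with $2\le m<d$. By
Theorem~\ref{thm:main}(i) and (iii), every minimizer lies in the span of the
first $m$ axes if $\epsilon\le c(k\log^3(ek))^{-1/(m-1)}$, and none does if
$\epsilon>Ck^{-1/m}$. The two conditions agree up to a universal factor when
$m\ge\sqrt{\log k}$. Neither involves $d$. The discarded variance
$(d-m)\epsilon^2$ can therefore be almost all of the total variance.
\end{example}

\begin{example}
One may try to avoid the threshold by rescaling the outputs before training.
This changes the profile but not the following bound. By
Lemma~\ref{lem:opt}, each $z$ in the support of a minimizer is the mean of a
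point selected from $k$ samples of $\mu$. Hence $\|\Sigma^{-1/2}z\|$ is at
most the expected maximum of $k$ standard Gaussians, which is at most
$\sqrt{2\log k}$. By the Cauchy--Schwarz inequality,
\[
 \frac1d\sum_{j=1}^d\frac{\SD Z^{(j)}}{\sigma_j}\le\sqrt{\frac{2\log k}{d}}.
\]
So under any rescaling of the coordinates, an average relative SD error of at
most $1/2$ requires $k\ge e^{d/8}$.
\end{example}

\section{Summary and conclusion}
\label{sec:summary}

We have shown that the local squared $W_2$ loss removes weak noise components
entirely. For every profile that decays at most exponentially, the cutoff is
the reverse water-filling level at rate $\log k$, up to constants. For
exponential decay, Eq.~\eqref{rank} counts the components that remain.
Additional data do not restore the others unless the neighborhoods grow.

Several questions remain. We have not found the best constants, and there is
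a gap between $\theta$ and $\tilde\theta$ when few coordinates lie above the
threshold and $k$ is large. We assume independent noise coordinates.
Theorem~\ref{thm:trained} concerns near-minimizers over a rich class as
$\delta\to0$ with $N\delta^n$ bounded. It does not describe a fixed network
trained for finitely many steps at a fixed $\delta$, as in the experiments of
\cite{XS25}. Nor do our results cover the debiased Sinkhorn loss of
\cite{XS26}.

\appendix

\section{Near-ties in the assignment problem}
\label{app:ties}

In this appendix, $C$ denotes a universal constant that may change from line
to line. We use four published results.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{Pre}.
\item[(F2)] A real log-concave variable $\zeta$ with mean $0$ and variance
$1$ has density at most $1$, and $\PP(|\zeta|>t)\le2e^{1-t}$
\cite[Section 5]{LV}. Hence $\E e^{|\zeta|/2}\le7$. By (F1), this applies to
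every standardized linear form of $Y\sim\mu$.
\item[(F3)] Every convex body in $\R^m$ is covered by at most $C^m$
translates of an ellipsoid of the same volume \cite{Mil,MP}.
\item[(F4)] Take $p$ i.i.d.\ points with law $P$ and a class of sets of VC
dimension $v$. With probability at least $1-\eta$, every set $E$ of the class
contains at most $2pP(E)+C\big(v\log(2p+1)+\log(4/\eta)\big)$ of the points.
This is the relative Vapnik--Chervonenkis inequality
\cite[Theorem 5.1]{BBL} combined with Sauer's lemma.
\end{enumerate}

Fix $k\ge2$ and $z_1,\dots,z_k\in\R^d$, let $Y_1,\dots,Y_k\sim\mu$ be
independent, and put $\ell\coloneqq\log(ek)$. The score of a permutation
$\pi$ is $\sum_i\ip{Y_{\pi(i)}}{z_i}$. Let $M$ be the largest score and
$M_{a,i}$ the largest score with $\pi(i)=a$. Define
\begin{equation}
 \Gamma_{a,i}\coloneqq M_{a,i}-\max_{b\ne a}M_{b,i}
 =M_{a,i}-\max_{l\ne i}M_{a,l}.
 \label{Gamma}
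\end{equation}
The two maxima agree because each is the largest score with $\pi(i)\ne a$.
Let $A$ and $B$ index the largest and second largest of
$M_{1,1},\dots,M_{k,1}$, with ties broken by index, and put
$\Delta\coloneqq M_{A,1}-M_{B,1}$. This is a version of the winner gap of
smoothed analysis \cite{BV}.

For the rest of this appendix the $z_i$ are distinct. Two different scores
then differ by a nonzero linear form in $(Y_a)$. So the optimal permutation
$\pi$ is almost surely unique, and $\Gamma_{a,i}$ has no atoms. The function
$q(t)\coloneqq k\PP(\Gamma_{1,1}\ge t)$ is continuous with $q(0)=1$, and by
exchangeability,
\begin{equation}
 q(t)=\PP(\Delta\ge t),\qquad
 q(-t)=\E\,\#\{a:M_{a,1}\ge M-t\}\qquad(t>0).
 \label{q}
\end{equation}
Given $\mathbf Y\coloneqq(Y_2,\dots,Y_k)$, Eq.~\eqref{Gamma} gives
$\Gamma_{1,1}=g(Y_1)$, where
$g(y)=\min_{i\ge2}\big(\ip y{z_1-z_i}+b_i(\mathbf Y)\big)$ for some symmetric
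functions $b_i$. Put
\[
 V_t\coloneqq\{g\ge t\},\qquad v(t)\coloneqq\mu(V_t),\qquad
 s_i\coloneqq\SD\ip{Y_1}{z_1-z_i}.
\]
Then $q=k\E v$. The set $V_t\setminus V_{t+u}$ is covered by $k-1$ slabs, so
(F2) gives
\begin{equation}
 0\le v(t)-v(t+u)\le u\sum_{i\ge2}s_i^{-1}\qquad(u>0).
 \label{slab}
\end{equation}

\begin{lemma}
\label{lem:lambda}
The limit
$\lambda=\lambda(z_1,\dots,z_k)\coloneqq\lim_{u\downarrow0}\PP(\Delta\le u)/u$
exists. For all $t>0$,
\begin{equation}
 q(-t)\le e^{\lambda t},\qquad \PP(\Delta\le t)\le2\lambda t,\qquad
 \frac1{C\ell}\max_{i\ge2}s_i^{-1}\le\lambda\le k\sum_{i\ge2}s_i^{-1}.
 \label{lambda}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex cone of those $\mathbf Y$ for which the
identity is an optimal matching to $z_2,\dots,z_k$. Its $(k-1)!$ permuted
copies tile the space up to null sets. Since $g$ is symmetric in $\mathbf Y$,
conditioning on $\mathbf Y\in\mathcal C$ does not change the law of $g$. The
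conditional law of $\mathbf Y$ is log-concave. On $\R^d\times\mathcal C$,
$M_{1,1}$ is linear in $(Y_1,\mathbf Y)$, so $\Gamma_{1,1}$ is concave. By
(F1),
\begin{equation}
 v(t)\text{ is jointly log-concave in }(\mathbf Y,t)\in\mathcal C\times\R,
 \label{joint}
\end{equation}
and $q$ is log-concave. Thus $\log q$ has a finite right derivative
$-\lambda$ at $0$, and $q(t)\le e^{-\lambda t}$ for all real $t$. By
Eq.~\eqref{q}, $1+\PP(\Delta\le t)\le q(-t)$. The second inequality follows
because $\log(1+p)\ge p/2$ on $[0,1]$.

The upper bound on $\lambda$ follows from Eq.~\eqref{slab}. For the lower
bound, exchange the partners of $z_1$ and $z_i$. This shows that
$\Delta\le2\max_a|\ip{Y_a}{z_1-z_i}|$, so $\E\Delta\le4s_i\log(7k)$ by (F2).
Finally, $\frac12\le\PP(\Delta\le2\E\Delta)\le4\lambda\E\Delta$.
\end{proof}

The moment argument in the next proof is borrowed from the theory of random
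convex programs \cite{CG}.

\begin{lemma}
\label{lem:depth}
We have $\PP(v(0)>s)=(1-s)^{k-1}$ for $s\in[0,1]$. For $0<\eta\le1/4$, the
variable $T\coloneqq\max\{t:v(t)\ge\eta/k\}$ satisfies
\begin{equation}
 \PP(T<t)\le\eta+14\lambda t\qquad(t>0).
 \label{depth}
\end{equation}
\end{lemma}

\begin{proof}
Match $Y_2,\dots,Y_k$ and $p$ new independent samples to $z_2,\dots,z_k$ and
$p$ copies of $z_1$. We claim that sending the new samples to the copies is
optimal exactly when each new sample lies in $V_0$. Necessity holds because a
part of an optimal matching is optimal. For sufficiency, recall that a
matching is optimal if no cyclic reassignment raises its score. The gain of a
cycle through several copies of $z_1$ is a sum of gains of cycles through one
copy each. These are nonpositive when the new samples lie in $V_0$.

The set of samples sent to the copies is almost surely unique, and it is
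uniformly distributed by exchangeability. Hence
$\E v(0)^p=\binom{k-1+p}{p}^{-1}$ for all $p\ge1$. These are the moments of
the stated law.

By Eq.~\eqref{joint} and (F1), the function
$\phi(t)\coloneqq\PP(T\ge t)=\PP(v(t)\ge\eta/k)$ is log-concave. We have
$\phi(0)\ge1-\eta$. At $t_1\coloneqq1/(4\lambda)$, Eq.~\eqref{lambda} gives
$\E v(t_1)\ge1/(2k)$, while $\E v(t_1)^2\le\E v(0)^2\le2/k^2$. The
Paley--Zygmund inequality gives $\phi(t_1)\ge1/32$. So for $t\le t_1$,
\[
 \phi(t)\ge(1-\eta)32^{-t/t_1}\ge1-\eta-14\lambda t.
\]
For $t>t_1$, Eq.~\eqref{depth} is trivial.
\end{proof}

The next lemma is the main estimate. It says that at least half of the ties
are between well-separated samples, for every configuration of the $z_i$. We
write $\bar y\in\R^m$ for the first $m$ coordinates of $y$.

\begin{lemma}
\label{lem:sep}
There is a universal $c_1\in(0,1]$ such that, if $2\le m\le d$ and
$0<\alpha\le c_1\tilde\theta_m(k)$, then
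\begin{equation}
 \limsup_{u\downarrow0}\frac1u
 \PP\big(\Delta\le u,\ \|\bar Y_A-\bar Y_B\|_1<m\alpha\big)\le\frac\lambda2.
 \label{sep}
\end{equation}
\end{lemma}

\begin{proof}
Let $U\coloneqq\bigcup_{b\ge2}\{y:\|\bar y-\bar Y_b\|_1<m\alpha\}$, and put
\[
 \beta_u\coloneqq\frac1u\,\mu\big((V_0\setminus V_u)\cap U\big),\qquad
 \beta\coloneqq\limsup_{u\downarrow0}\beta_u.
\]
By exchangeability, the probability in Eq.~\eqref{sep} is at most
$ku\E\beta_u$. Eqs.~\eqref{slab} and \eqref{lambda} give
$\beta_u\le Ck\ell\lambda$. By the reverse Fatou lemma, it suffices to prove
$k\E\beta\le\lambda/2$.

\emph{Step 1: a good event.} The density of $\bar Y_b$ is at most
$\rho\coloneqq(\sigma_1\cdots\sigma_m)^{-1}$. Let $\eta\coloneqq c_2k^{-3}$
for a small universal $c_2$, and let $R\coloneqq2m\sigma_1\log(14k/\eta)$. By
(F2) and Jensen's inequality,
\begin{equation}
 \mu(\|\bar y\|_1>R)\le\eta/(2k).
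 \label{tail}
\end{equation}
Let $\mathcal G$ be the event, determined by $\mathbf Y$, that:
\begin{enumerate}
\item[(a)] every convex body $Q\subset\R^m$ contains at most
$C^m(k\rho|Q|+\log(k/\eta))$ of the points $\bar Y_2,\dots,\bar Y_k$, where
$|Q|$ is its volume;
\item[(b)] $kv(0)\le2\log(1/\eta)$;
\item[(c)] $\|\bar Y_b\|_1\le R$ for all $b\ge2$;
\item[(d)] $T\ge\eta/\lambda$.
\end{enumerate}
Ellipsoids in $\R^m$ have VC dimension at most $(m+1)(m+2)/2$, so (F3) and
(F4) show that (a) fails with probability at most $\eta$. With
Lemma~\ref{lem:depth} and Eq.~\eqref{tail}, this gives
$\PP(\mathcal G^c)\le18\eta$. We fix $c_2$ so that
\[
 k\E[\beta;\mathcal G^c]\le Ck^2\ell\lambda\eta\le\lambda/4.
\]
Then $\log(k/\eta)\le C\ell$.

\emph{Step 2: from the boundary of $V_0$ to its interior.} Work on
$\mathcal G$, and define
\[
 G(w,t)\coloneqq\int_{V_t}e^{-\|\bar y-w\|_1/\alpha}\,\mu(\dd y)\le1,
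 \qquad w\in\R^m,\ t\in\R.
\]
By (F1), $G$ is log-concave in $(w,t)$. Since $v(T)\ge\eta/k$,
Eq.~\eqref{tail} and (c) give
$G(\bar Y_b,T)\ge\frac\eta{2k}e^{-2R/\alpha}$. As $\alpha\le\sigma_1$, it
follows that $-\log G(\bar Y_b,T)\le Cm\ell\sigma_1/\alpha$. For $0<u<T$,
log-concavity then gives
\[
 G(\bar Y_b,u)\ge G(\bar Y_b,0)\,G(\bar Y_b,T)^{u/T}
 \ge G(\bar Y_b,0)\Big(1-\frac uT\cdot\frac{Cm\ell\sigma_1}\alpha\Big).
\]
The indicator of $U$ is at most
$e^m\sum_{b\ge2}e^{-\|\bar y-\bar Y_b\|_1/\alpha}$. Therefore
\begin{equation}
 \beta\le\frac{C^m\ell\sigma_1}{\alpha T}\sum_{b\ge2}G(\bar Y_b,0).
 \label{beta}
\end{equation}

\emph{Step 3: counting.} We have
\[
 \int G(w,0)\,\dd w=(2\alpha)^mv(0),\qquad
 G_*\coloneqq\max_wG(w,0)\le\rho(2\alpha)^m.
\]
For $0<s<G_*$, the set $\{G(\cdot,0)\ge s\}$ is a convex body. Applying (a)
to these sets, integrating in $s$, and using (b), we get
\begin{equation}
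 \sum_{b\ge2}G(\bar Y_b,0)
 \le C^m\big(k\rho(2\alpha)^mv(0)+G_*\log(k/\eta)\big)
 \le C^m\rho\alpha^m\ell.
 \label{count}
\end{equation}
By Eq.~\eqref{depth} and (d),
\[
 \E[T^{-1};\mathcal G]\le\lambda+\int_\lambda^{\lambda/\eta}
 \Big(\eta+\frac{14\lambda}s\Big)\dd s\le C\lambda\ell.
\]
Combining this with Eqs.~\eqref{beta} and \eqref{count} gives
\[
 k\E[\beta;\mathcal G]\le
 C^m\,\frac{k\ell^3\alpha^{m-1}}{\sigma_2\cdots\sigma_m}\,\lambda
 \le(C^2c_1)^{m-1}\lambda.
\]
This is at most $\lambda/4$ when $c_1$ is small enough.
\end{proof}

Let $\lambda_i$ and $q_i$ denote $\lambda$ and $q$ with $z_i$ in the role of
$z_1$.

\begin{lemma}
\label{lem:stein}
For every coordinate $j$,
\[
 \E\sum_{i=1}^kY_{\pi(i)}^{(j)}z_i^{(j)}
 \le8\kappa\sigma_j^2\sum_{i=1}^k\lambda_i\,(z_i^{(j)})^2.
\]
\end{lemma}

\begin{proof}
Given $\mathbf Y$, let $I(y)$ be an index $i$ that maximizes $M_{1,i}$ when
$Y_1=y$, and put $\psi(y)\coloneqq z_{I(y)}^{(j)}$. The left side equals
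$k\E[Y_1^{(j)}\psi(Y_1)]$. Each $M_{1,i}$ is $\ip y{z_i}$ plus a constant, so
$\psi$ is a nondecreasing step function of $y^{(j)}$.

Condition on everything except $Y_1^{(j)}$, and let $\psi$ have jumps $J_l$
at points $t_l$. Let $p$ be the density of $Y_1^{(j)}$, set to zero at the
endpoints of its support so that it is lower semicontinuous. By
Eq.~\eqref{stein}, the conditional mean of $Y_1^{(j)}\psi(Y_1)$ is
\[
 \sum_lJ_l\int_{t_l}^\infty s\,p(s)\,\dd s
 \le\kappa\sigma_j^2\sum_lJ_l\,p(t_l).
\]
Writing $e_j$ for the $j$th basis vector, Fatou's lemma now gives
\begin{equation}
 \E[Y_1^{(j)}\psi(Y_1)]\le\kappa\sigma_j^2\liminf_{t\downarrow0}
 \frac1t\,\E[\psi(Y_1+te_j)-\psi(Y_1)].
 \label{ibp}
\end{equation}
Suppose $I(Y_1)=i$ and $I(Y_1+te_j)=l\ne i$. Then
$0\le M_{1,i}-M_{1,l}\le t(z_l^{(j)}-z_i^{(j)})$. By Eq.~\eqref{Gamma}, the
same upper bound holds for $|\Gamma_{1,i}|$ and $|\Gamma_{1,l}|$. Using
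whichever of $i,l$ has the larger $|z^{(j)}|$, we obtain
\[
 \psi(Y_1+te_j)-\psi(Y_1)\le\sum_i2|z_i^{(j)}|\,
 \mathbf 1\{|\Gamma_{1,i}|\le2t|z_i^{(j)}|\}.
\]
By Lemma~\ref{lem:lambda},
$k\PP(|\Gamma_{1,i}|\le u)=q_i(-u)-q_i(u)\le2\lambda_iu+o(u)$. Substituting
in Eq.~\eqref{ibp} proves the lemma.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

Let $Z,Z_1,Z_2,\dots\sim\hat\mu$ be independent of each other, of $K$, and of
the $Y_a$. We use the notation of Appendix~\ref{app:ties} with $k=K$ and
$z_i=Z_i$. An optimal coupling of two $k$-point empirical measures is given by
a permutation, so
\begin{equation}
 F(\hat\mu)=\sum_j\sigma_j^2+\E\|Z\|^2-2\E[M/K].
 \label{Fscore}
\end{equation}
Since $\sqrt{F(\hat\mu)}\ge(\E\|Z\|^2)^{1/2}-(\sum_j\sigma_j^2)^{1/2}$, a
minimizing sequence has bounded second moments and is tight. Skorokhod's
representation and Fatou's lemma show that a weak limit point is a minimizer.

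From now on $\hat\mu$ is a minimizer. We write $\E_z$ and $\PP_z$ when $Z_1$
is set equal to $z$.

\begin{lemma}
\label{lem:opt}
The measure $\hat\mu$ has no atoms. Every $z$ in its support minimizes
$\Psi(z)\coloneqq\|z\|^2-2\E_zM$ and satisfies $\E_zY_A=z$. For every such
$z$, every nonempty $J\subset\{1,\dots,d\}$, and all $u,\alpha>0$,
\begin{equation}
 \PP_z\Big(\Delta\le u,\ \frac1{|J|}\sum_{j\in J}
 |Y_A^{(j)}-Y_B^{(j)}|\ge\alpha\Big)\le\frac{4u}{\alpha^2}.
 \label{second}
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{Fscore}, the right derivative of
$F((1-\epsilon)\hat\mu+\epsilon\delta_z)$ at $\epsilon=0$ is
$\Psi(z)-\int\Psi\,\dd\hat\mu$. We may differentiate under the expectation in
$K$, because the term with $K=k$ is a polynomial in $\epsilon$ whose
derivative is $O(k)$ on $[0,1]$. The derivative is nonnegative for all $z$,
and $\Psi$ is continuous. So each $z$ in the support minimizes $\Psi$, that
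is,
\[
 \E_{z+w}M-\E_zM\le\ip zw+\tfrac12\|w\|^2\qquad(w\in\R^d).
\]
Moving $Z_1$ by $w$ adds $\ip{Y_a}w$ to $M_{a,1}$. Hence the left side is at
least
\[
 \E_z\ip{Y_A}w+\E_z\big(\ip{Y_B-Y_A}w-\Delta\big)_+.
\]
Dropping the last term and letting $w\to0$ gives $\E_zY_A=z$. Adding the
inequalities for $w=\pm te_j$ then gives
$\E_z(t|Y_A^{(j)}-Y_B^{(j)}|-\Delta)_+\le t^2$. Average over $j\in J$, use
the convexity of the positive part, and take $t=2u/\alpha$. This proves
Eq.~\eqref{second}.

If $z$ were an atom, then $Z_2=z$, and hence $\Delta=0$, with positive
$\PP_z$-probability. Since $Y_A^{(1)}\ne Y_B^{(1)}$ almost surely, this
contradicts Eq.~\eqref{second} for small $\alpha$ as $u\downarrow0$.
\end{proof}

The $Z_i$ are therefore almost surely distinct, and Appendix~\ref{app:ties}
applies. Given $K$, the pairs $(Y_{\pi(i)},Z_i)$ are exchangeable, so
$Y_A=Y_{\pi(1)}$ has law $\mu$. Since $Z_1=\E[Y_A\mid Z_1]$, we have $\E Z=0$
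and $\E(Z^{(j)})^2\le\sigma_j^2$. For $z$ in the support, define
\[
 \Lambda_k(z)\coloneqq\E\lambda(z,Z_2,\dots,Z_k),\qquad
 \Lambda(z)\coloneqq\E\Lambda_K(z),\qquad
 \Phi(z)\coloneqq\E\|\Sigma^{1/2}(z-Z)\|^{-1},
\]
where $\Sigma=\operatorname{diag}(\sigma_j^2)$. By Eq.~\eqref{lambda},
\begin{equation}
 \frac{\Phi(z)}{C\log(ek)}\le\Lambda_k(z)\le k^2\Phi(z).
 \label{Phi}
\end{equation}
Lemma~\ref{lem:stein} and exchangeability give
\[
 \E(Z^{(j)})^2=\E[Y_A^{(j)}Z_1^{(j)}]
 \le8\kappa\sigma_j^2\,\E[\Lambda(Z)(Z^{(j)})^2].
\]
With the supremum taken over the support, it follows that
\begin{equation}
 8\kappa\sigma_j^2\sup\Lambda<1\quad\Longrightarrow\quad
 Z^{(j)}=0\text{ almost surely}.
 \label{kill}
\end{equation}

\paragraph{Part (i).}
Choose $m$ with $\tilde\theta_m(k_+)=\tilde\theta(k_+)$, and put
$\alpha\coloneqq c_1\tilde\theta(k_+)$. Lemma~\ref{lem:sep} applies for every
$k\le k_+$. With Eq.~\eqref{second} for $J=\{1,\dots,m\}$ and Fatou's lemma,
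it gives
\[
 \E[\Lambda_K(z);K\le k_+]\le8/\alpha^2.
\]
Eq.~\eqref{kpm} implies $\PP(K\le k_+)\ge1/2$, so Eq.~\eqref{Phi} yields
$\Phi(z)\le C\log(ek_+)/\alpha^2$. Using Eqs.~\eqref{Phi} and \eqref{kpm}
again,
\[
 \E[\Lambda_K(z);K>k_+]\le\Phi(z)/k_+\le C/\alpha^2.
\]
Thus $\sup\Lambda\le C/\alpha^2$, and Eq.~\eqref{kill} proves (i).

\paragraph{Parts (ii) and (iii).}
We need two more bounds on $\Lambda$. The first is
\begin{equation}
 Z^{(j)}=0\text{ almost surely}\quad\Longrightarrow\quad
 \sup\Lambda\le128/\sigma_j^2.
 \label{dead}
\end{equation}
Indeed, $(A,B,\Delta)$ is then independent of the $j$th coordinates of the
$Y_a$. By (F2), the event $|Y_A^{(j)}-Y_B^{(j)}|\ge\sigma_j/4$ has conditional
probability at least $1/2$. Eq.~\eqref{second} gives
$\PP_z(\Delta\le u)\le128u/\sigma_j^2$, and Fatou's lemma gives
Eq.~\eqref{dead}.

For the second bound, let $1\le m\le d$ and $h\coloneqq9e^2\theta_m(k_-)$. We
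claim that
\begin{equation}
 \sigma_m\ge h\ \text{ and }\ Z^{(j)}=0\text{ for all }j>m
 \quad\Longrightarrow\quad\E\Lambda(Z)\ge2/h^2.
 \label{crowd}
\end{equation}
Condition on $K=k\ge k_-$. Partition $\R^m$ into the cubes of the grid of
side $h$. Put $S_i\coloneqq\bar Y_{\pi(i)}+\bar Z_i$, which is Minty's
parametrization of a monotone set. Let $n_i$ count the indices $l$ for which
$S_l$ lies in the cube of $S_i$. If $S_l$ lies in the cube of $S_1$,
exchanging the partners of $Z_1$ and $Z_l$ lowers the score by
\[
 \ip{\bar Y_{\pi(1)}-\bar Y_{\pi(l)}}{\bar Z_1-\bar Z_l}
 \le\tfrac14\|S_1-S_l\|^2\le\tfrac14mh^2.
\]
Eqs.~\eqref{q} and \eqref{lambda}, with Jensen's inequality given the $Z_i$,
therefore show that
\begin{equation}
 \E\log n_1\le\tfrac14mh^2\,\E\Lambda_k(Z).
 \label{nupper}
\end{equation}
On the other hand, $\frac1k\sum_i\log n_i$ equals $\log k$ minus the entropy
of the empirical distribution of the cubes. By concavity and subadditivity of
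the entropy $H$,
\[
 \E\log n_1\ge\log k-\sum_{j\le m}H\big(\lfloor S_1^{(j)}/h\rfloor\big).
\]
An integer variable with mean absolute value at most $b\ge1$ has entropy at
most $\log(3eb)$, by comparison with the law proportional to $e^{-|i|/b}$.
Since $\E|S_1^{(j)}|\le2\sigma_j$ and $\sigma_j\ge h$, we may take
$b=3\sigma_j/h$. Hence
\[
 \E\log n_1\ge\log k-\sum_{j\le m}\log(9e\sigma_j/h)\ge m.
\]
Eq.~\eqref{nupper} now gives $\E\Lambda_k(Z)\ge4/h^2$ for $k\ge k_-$, and
Eq.~\eqref{kpm} gives Eq.~\eqref{crowd}.

Under the hypothesis of (iii), either $\sigma_{m+1}\le\sigma_m<h$, or
Eqs.~\eqref{dead} and \eqref{crowd} give $\sigma_{m+1}\le8h$. This proves
(iii).

For (ii), suppose $\Var Z^{(j)}=0$, so that $Z^{(j)}=0$. Let $m$ be the
number of indices $i$ with $\sigma_i\ge\sigma_j/(32\sqrt\kappa)$. By
Eqs.~\eqref{dead} and \eqref{kill}, $Z^{(i)}=0$ for all $i>m$. If
$\sigma_m<h$, then $\sigma_j\le32\sqrt\kappa\,h$. Otherwise
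Eqs.~\eqref{dead} and \eqref{crowd} give $\sigma_j\le8h$. In both cases
$\sigma_j\le288e^2\sqrt\kappa\,\theta(k_-)$.

\paragraph{Part (iv).}
Suppose that $\hat\mu$ is carried by one coordinate axis. Since $d\ge2$,
Eqs.~\eqref{dead} and \eqref{Phi} show that $\Phi$ is bounded on the support.
So $\E\|Z_1-Z_2\|^{-1}<\infty$. Now divide a bounded interval of positive
mass into pieces of length at most $\epsilon$. The Cauchy--Schwarz inequality
gives $\PP(\|Z_1-Z_2\|\le\epsilon)\ge b\epsilon$ for some $b>0$ and all small
$\epsilon$. This forces $\E\|Z_1-Z_2\|^{-1}=\infty$, a contradiction.

\paragraph{The excess loss.}
Let $F'$ be the expected loss for the levels
$\sigma_j'\coloneqq\max\{\sigma_j,\tau\}$ and the same $\xi_j$. For an
arbitrary $\hat\mu$, let $\hat\mu'$ be its image under
$z^{(j)}\mapsto(\sigma_j/\sigma_j')z^{(j)}$. The two rescalings together
leave all scores unchanged. By Eq.~\eqref{Fscore},
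\begin{equation}
 F(\hat\mu)=F'(\hat\mu')+\sum_j(\sigma_j^2-\sigma_j'^2)
 +\sum_j\Big(1-\frac{\sigma_j^2}{\tau^2}\Big)_+\int(z^{(j)})^2\,\dd\hat\mu.
 \label{rescale}
\end{equation}
Raising the levels does not decrease $\tilde\theta$. So by (i), a minimizer
of $F'$ vanishes in every coordinate with $\sigma_j\le\tau$, and it is fixed
by the rescaling. Substituting it in Eq.~\eqref{rescale} gives
$\min F\le\min F'+\sum_j(\sigma_j^2-\sigma_j'^2)$. This inequality and
Eq.~\eqref{rescale} imply Eq.~\eqref{excess}. \qed

\section{Proofs for Corollary~\ref{cor} and Theorem~\ref{thm:trained}}
\label{app:trained}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The second claim is Theorem~\ref{thm:main}(ii). For the first, let
$k=k_+$ and take $c'\le1$. We may assume $\sigma_d\le\theta(k)$, since
otherwise the claim is empty. It suffices to bound $\tilde\theta/\theta$ from
below in terms of $c_0$.

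Let $m\in[1,d-1]$ be the number of levels above $\theta$. Then
$\sigma_1\cdots\sigma_m=k\theta^m$ and
$\sigma_1/\theta\le\sigma_1/\sigma_{m+1}\le e^{c_0m}$, so $\log k\le c_0m^2$.
If $m\ge2$, then
\[
 \frac{\tilde\theta_m}\theta
 =\Big(\frac\theta{\sigma_1\log^3(ek)}\Big)^{\frac1{m-1}}
 \ge\Big(\frac{e^{-c_0m}}{(1+c_0m^2)^3}\Big)^{\frac1{m-1}},
\]
which is bounded below uniformly in $m$. If $m=1$, then $\theta=\sigma_1/k$
and $\tilde\theta_2/\theta\ge e^{-c_0}(1+c_0)^{-3}$.

(b) Here
\[
 \log\frac{\sigma_1}{\theta(k)}
 =\min_{1\le m\le d}\Big(\frac{c_0(m-1)}2+\frac{\log k}m\Big).
\]
By the arithmetic-geometric mean inequality, this is at least
$c_0(r(k)-\frac12)$. That proves the claim for $j\le r(k_-)-C'$. If
$d\ge r(k)+1$, the choice $m=\lceil r(k)\rceil$ shows that
$\theta(k)\ge\sigma_1e^{-c_0r(k)}\ge\sigma_d$. The bound on
$\tilde\theta/\theta$ from (a) then proves the claim for
$r(k_+)+C'\le j\le d$.
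\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trained}]
We have $K\ge N_0$, and $K$ stochastically dominates
$1+\mathrm{Poisson}(\gamma)$. By Chebyshev's inequality, $k_-$ can be taken to
be of order $\bar k$. Restarting a Poisson process at its $(N_0-1)$th arrival
shows that $K$ is dominated by $N_0+\mathrm{Poisson}(\gamma)$. Hence
$\E e^K\le e^{2\bar k}$, and $k_+$ can also be taken to be of order $\bar k$.

Let $\hat\mu_x^\circ$ be the translate of $\hat\mu_x$ by $-f_0(x)$, and put
$\mathcal L(\hat\mu)\coloneqq\int_DF(\hat\mu_x^\circ)\,\dd x$. We first show
that
\begin{equation}
 \sup_{\mathcal M}|\mathcal L_N-\mathcal L|\to0\quad\text{in probability}.
 \label{uniform}
\end{equation}
Fix $\hat\mu\in\mathcal M$ and put $K_i\coloneqq N(x_i,\delta)$. Let
$\zeta_i\in[0,4M_0^2]$ be the summand of $\mathcal L_N$ at $x_i$ if
$K_i\ge N_0$, and $0$ otherwise. Write $F_k$ for the expected loss with
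$K\equiv k$. Each observed or generated output in the neighborhood can be
coupled with one at $x_i$, at $L^2$ distance at most $L\delta$. So on
$\{K_i\ge N_0\}$,
\[
 \big|\E[\zeta_i\mid x_1,\dots,x_N]^{1/2}
 -F_{K_i}(\hat\mu^\circ_{x_i})^{1/2}\big|\le2L\delta.
\]
Condition on distinct interior points $x_1,x_2$. For large $N$, their
neighborhoods are disjoint and lie in $D$. Then $\zeta_1$ and $\zeta_2$ are
independent given all the inputs, and $(K_1-1,K_2-1)$ converges in law to two
independent Poisson variables of mean $\gamma$. With
$p\coloneqq\PP(1+\mathrm{Poisson}(\gamma)\ge N_0)$, bounded convergence gives
\[
 \E\zeta_1\to p\mathcal L(\hat\mu),\qquad
 \E\zeta_1\zeta_2\to(p\mathcal L(\hat\mu))^2.
\]
By Chebyshev's inequality, $N^{-1}\sum_i\zeta_i\to p\mathcal L(\hat\mu)$ in
probability. Likewise $|X_0|/N\to p$, so
$\mathcal L_N(\hat\mu)\to\mathcal L(\hat\mu)$ in probability.

By the Arzel\`a--Ascoli theorem, $\mathcal M$ is compact for the metric
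$\sup_xW_2(\hat\mu_x,\hat\mu_x')$. Coupling the model draws and using the
triangle inequality shows that $\sqrt{\mathcal L_N}$ and $\sqrt{\mathcal L}$
are $1$-Lipschitz for this metric. They are also bounded by $2M_0$. A finite
net now gives Eq.~\eqref{uniform}.

Let the law of $Z$ minimize $F$. By Lemma~\ref{lem:opt}, it is supported in
the closed convex hull of the support of $\mu$. So the model $f_0(x)+Z$
belongs to $\mathcal M$, and $\min_{\mathcal M}\mathcal L=\min F$. By
Eq.~\eqref{uniform},
\[
 \mathcal L(\hat\mu^N)-\min F\le\varepsilon_N+o_{\PP}(1).
\]
Integrating Eq.~\eqref{excess} over $x$ proves Eq.~\eqref{trained}.

Finally, let $\sigma_j>C\theta(k_-)$. If $\hat\mu$ minimizes $\mathcal L$,
then $\hat\mu_x^\circ$ minimizes $F$ for almost every $x$. By
Theorem~\ref{thm:main}(ii), the integrated variance of its $j$th coordinate
is positive. This functional is continuous on the compact set $\mathcal M$.
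It is therefore bounded away from zero on
$\{\mathcal L\le\min F+\epsilon\}$ for some $\epsilon>0$, which proves the
last claim.
\end{proof}

\end{document}
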